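\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Fb}{\bar F}
\newcommand{\cG}{\mathcal G}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Second-Order Tail Accuracy of Kendall's Tau for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jadhav and Ma showed that, under independence, the squared $L^2$ norm of Kendall's tau between a random curve and a scalar has a weighted chi-square limit. We determine the accuracy of this limit and go one term beyond it. For every nondegenerate law of the curve, the Kolmogorov error has exact order $1/n$, and the tail at $x$ has relative error $O\{(1+x)^2/n\}$ for $x$ up to a small multiple of $\sqrt n$. A correction built from second and fourth cumulants lowers the relative error to $O\{(1+x)^3/n^{3/2}\}$ for $p$-values bounded away from one. The constants in this expansion depend on the curve only through the largest eigenvalue of the limit covariance. The order $n^{-3/2}$ is optimal, and so is the range in which the limit is relatively accurate. No moment, smoothness or Cram\'er condition is placed on the curves. The expansion also holds conditionally on the curves. This gives a data-driven test with size error $O(n^{-3/2})$, which applies to curves reconstructed from sparse measurements as well.
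\end{abstract}

\section{INTRODUCTION}

Deciding whether a random curve carries information about a scalar outcome is often the first step in an analysis of functional data. When the question is asked for many outcomes at once, the relevant $p$-values are very small, and an approximation to the null distribution must be judged by its relative error. We study this error for the rank test of \citet{JM}. Their statistic $T$ is the squared $L^2$ norm of the pointwise Kendall statistic. Their main theorem, which rests on the central limit theorem for U-statistics in Hilbert spaces \citep{Bor}, gives a weighted chi-square limit without a rate.

Several general results bear on the accuracy of such limits. \citet{CD} give Berry--Esseen bounds and bootstrap approximations for Hilbert norms of U-statistics, with an application to vectors of Kendall coefficients. \citet{LLSSX} obtain the rate $n^{-\min(d,3)/6}$ for degenerate U-statistics of any order with $d$ nonzero eigenvalues and three moments. \citet{BG} reach $1/n$ for degenerate U-statistics of order two with sufficiently many nonzero eigenvalues, and \citet{GZ} do so for quadratic forms of independent sums in dimension at least five. These are bounds on the absolute error. The closest result on relative error that we know is due to \citet{FLS}. For positive definite quadratic forms of independent sums in a fixed dimension $d\ge5$, they bound the relative error of the tail at $x$ by $C(1+x)^3/n$ when $x\le cn^{1/3}$. Their rate is slower for $d\le4$. For two real variables, \citet{PV} and \citet{Alb} give Edgeworth expansions for Kendall's tau, and \citet{LSX} prove moderate deviation theorems for a class of scalar permutation statistics containing it. The scalar Kendall statistic is distributed as a sum of independent variables. This representation is lost when the ordering of the curves changes with time.

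In this article we show that the functional Kendall statistic is approximated more accurately than any theorem for general bounded U-statistics could guarantee. Let $\Fb$ be the limiting tail of $nT$. We prove that
\[
P(nT>x)=\Fb(x)+H_n(x)+O\Big\{\frac{(1+x)^3}{n^{3/2}}\Big\}\Fb(x)
\]
for $x\le c\sqrt n$ with $\Fb(x)$ bounded away from one. The correction $H_n$ is explicit and has relative size $O\{(1+x)^2/n\}$. One nonzero eigenvalue suffices. We also show that the error in the theorem of Jadhav and Ma has exact order $1/n$ at every nonzero rank. By contrast, general statistics of this type can have atoms of size $n^{-1/2}$ at rank one, and of size $1/n$ at any finite rank.

The gain comes from a self-similarity of the statistic. Sort the sample by the scalar variable and cut it into consecutive blocks. Given the membership of the blocks, the comparisons inside them form independent Kendall statistics. By matching the block length to the frequency, we control a localized characteristic function at all frequencies up to order $n^{3/2}$. The other tools adapt known ideas. We use cumulant expansions in Stein's method \citep{Bar,RR} and a self-bounding argument for tails in the spirit of \citet{Rai}. Obtaining smoothness from an embedded independent sum is also a familiar device; see \citet{BGZ} and \citet{RoRo}.

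Section 2 states the results, first for fully observed curves and then for sparse data. Section 3 gives examples showing their sharpness, and Section 4 concludes. The Appendix contains the proofs.

\section{METHODOLOGY}

\subsection{Functional Data}

Let $X_1,\dots,X_n$ be independent copies of a jointly measurable process $X$ on $[0,1]$, and let $Y_1,\dots,Y_n$ be real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb H=L^2[0,1]$. Put
\[
s_{ij}=\sgn(Y_i-Y_j),\qquad a_{ij}(t)=\sgn\{X_i(t)-X_j(t)\},
\]
and
\[
U_n=\frac1{n(n-1)}\sum_{i<j}s_{ij}a_{ij},\qquad T=\|U_n\|^2 .
\]
In the absence of ties these are the statistics of \citet{JM}. The convention $\sgn0=0$ keeps $U_n$ centered when the curves have ties, which we allow. We work under the null hypothesis of independence.

\begin{assumption}\label{as1}
The $Y_i$ are independent with a common continuous distribution, and they are independent of $(X_1,\dots,X_n)$.
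\end{assumption}

Let $c_n=1/\{\sqrt n(n-1)\}$ and $W=\sqrt nU_n=c_n\sum_{i<j}s_{ij}a_{ij}$, so that $nT=\|W\|^2$. Since $E(s_{12}s_{13})=1/3$, the covariance operator of $W$ given the curves is
\begin{equation}\label{hatS}
\widehat\Sigma=c_n^2\Big\{\sum_{i<j}a_{ij}\otimes a_{ij}+\frac13\sum_{i,j,k\ \rm distinct}a_{ij}\otimes a_{ik}\Big\}.
\end{equation}
Put $\psi_i=E(a_{ij}\mid X_i)$, where $j\ne i$, and $\Sigma=\frac13E(\psi_1\otimes\psi_1)$. The covariance operator $\Sigma_n=E\widehat\Sigma$ of $W$ satisfies
\begin{equation}\label{Sn}
\Sigma_n-\Sigma=\frac{\frac12E(a_{12}\otimes a_{12})-\Sigma}{n-1}\succeq\frac{\Sigma}{2n},
\end{equation}
where the operator inequality follows from Jensen's inequality.

Let $(e_k)$ be an orthonormal basis of $\mathbb H$ consisting of eigenfunctions of $\Sigma$. The eigenvalues are $\lambda_k\ge0$, and $\lambda_1$ is the largest. With independent standard normal variables $N_k$, set
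\[
Q=\sum_k\lambda_kN_k^2,\qquad \Fb(x)=P(Q>x).
\]
In the notation of Jadhav and Ma, $\Sigma=4\mathcal C$. Their Theorem 2.1, with the normalization written out, says that $nT$ converges in distribution to $Q$.

To describe the next term, let
\[
Q_k=Q+\lambda_kE_1,\qquad Q_{kl}=Q+\lambda_kE_1+\lambda_lE_2,
\]
where $E_1,E_2$ are independent $\chi^2_2$ variables, independent of $Q$. Denote the densities of $Q,Q_k,Q_{kl}$ by $f,f_k,f_{kl}$. With $w_k=\langle W,e_k\rangle$, define
\[
\beta_k=Ew_k^2-\lambda_k,\qquad
\kappa_{kl}=E(w_k^2w_l^2)-Ew_k^2\,Ew_l^2-2\{E(w_kw_l)\}^2,
\]
\begin{equation}\label{H}
H_n(x)=\sum_k\beta_kf_k(x)-\frac12\sum_{k,l}\kappa_{kl}f_{kl}'(x).
\end{equation}
The sums include the indices with zero eigenvalue.

\begin{theorem}\label{thm1}
Let Assumption \ref{as1} hold, let $0<\gamma\le1/2$, and suppose $\lambda_1\ge\gamma$. There are $c,C>0$, depending only on $\gamma$, with the following property. If $x\ge0$, $\Fb(x)\le1-\gamma$ and $\rho=(1+x)^2/n\le c$, then the series \eqref{H} converge absolutely, $|H_n(x)|\le C\rho\,\Fb(x)$, and
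\begin{equation}\label{main}
\big|P(nT>x)-\Fb(x)-H_n(x)\big|\le C\rho^{3/2}\,\Fb(x).
\end{equation}
If at least $240$ of the $\lambda_k$ are at least $\gamma$, the condition $\Fb(x)\le1-\gamma$ can be dropped.
\end{theorem}

The condition $\Fb(x)\le1-\gamma$ excludes only $p$-values close to one. We have not tried to reduce the number $240$. For a fixed law, the first-order bound needs neither condition.

\begin{theorem}\label{thm2}
Let Assumption \ref{as1} hold and suppose $\Sigma\ne0$. There are $c,C>0$, depending on the law of $X$, such that for all large $n$
\begin{equation}\label{ratio}
\Big|\frac{P(nT>x)}{\Fb(x)}-1\Big|\le\frac{C(1+x)^2}{n},\qquad 0\le x\le c\sqrt n,
\end{equation}
and
\begin{equation}\label{kol}
\frac cn\le\sup_x|P(nT>x)-\Fb(x)|\le\frac Cn .
\end{equation}
If $\Sigma$ has infinite rank, then also $\sup_{x\ge0}|P(nT>x)-\Fb(x)-H_n(x)|\le Cn^{-3/2}$.
\end{theorem}

We now turn to critical values computed from the data. Define $\widehat\lambda_k$, $\widehat e_k$, the tail $\widehat F$ and the correction $\widehat H$ in the same way as $\lambda_k,e_k,\Fb,H_n$, but use $\widehat\Sigma$ in place of $\Sigma$ and take all moments conditionally on the curves. The coefficients $\beta_k$ then vanish. The coefficients $\kappa_{kl}$ become polynomials of degree four in the scores $\langle a_{ij},\widehat e_k\rangle$, with universal coefficients given by $c_n^4$ times joint cumulants of the signs $s_{ij}$.

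Let $z_\alpha$ solve $\widehat F(z)=\alpha$. Let $z_\alpha^*$ be the smallest solution of
\[
\widehat F(z)+\widehat H(z)=\alpha,\qquad z_{2\alpha}\le z\le z_{\alpha/2},
\]
and put $z^*_\alpha=z_\alpha$ if there is none. If $\widehat\Sigma=0$, put $z_\alpha=z^*_\alpha=0$.

\begin{theorem}\label{thm3}
Let Assumption \ref{as1} hold and suppose $\lambda_1\ge\gamma>0$. There are $c,C>0$, depending only on $\gamma$, such that for $e^{-c\sqrt n}\le\alpha\le1/4$,
\begin{equation}\label{size}
\Big|\frac{P(nT>z_\alpha)}\alpha-1\Big|\le\frac{C\log^2(1/\alpha)}n,\qquad
\Big|\frac{P(nT>z^*_\alpha)}\alpha-1\Big|\le\frac{C\log^3(1/\alpha)}{n^{3/2}} .
\end{equation}
\end{theorem}

\begin{remark}
Assumption \ref{as1} makes $Y$ independent of the whole curve. Independence of $Y$ and $X(t)$ for each $t$ separately is enough for the weak limit, but we make no claim under that weaker hypothesis. The condition $E\|X\|^4<\infty$ of \citet{JM} is not needed.
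\end{remark}

\subsection{Sparsely observed Functional Data}

Suppose that each curve is measured with noise at a few time points, and let $\mathcal D$ denote all these times and measurements. Let $\widehat X_1,\dots,\widehat X_n$ be any curves computed measurably from $\mathcal D$. An example is the reconstruction of \citet{YMW}, used by Jadhav and Ma, with the number of components chosen by cross-validation on $\mathcal D$. Such curves are dependent, since each uses the whole sample. We compute $T,\widehat\Sigma,z_\alpha,z^*_\alpha$ from them as above.

\begin{assumption}\label{as2}
The $Y_i$ are independent with a common continuous distribution, and they are independent of $\mathcal D$.
\end{assumption}

\begin{theorem}\label{thm4}
Let Assumption \ref{as2} hold and let $\gamma>0$. There are $c,C>0$, depending only on $\gamma$, such that on the event $\widehat\lambda_1\ge\gamma$ the bounds \eqref{size} hold for $P(\cdot\mid\mathcal D)$ and all $e^{-c\sqrt n}\le\alpha\le1/4$.
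\end{theorem}

The condition $\widehat\lambda_1\ge\gamma$ can be checked on the data. The theorem requires neither Gaussian scores nor consistency of the reconstruction.

\section{EXAMPLES}

Three cases show what can and cannot be improved.

\medskip\noindent
\underline{Case 1}: \emph{The remainder and the range.} Let $X(t)=X(0)$ for all $t$, with $X(0)$ continuously distributed. Then $\lambda_1=1/9$ and $W=c_nS$, where $S$ is the classical integer-valued Kendall score. The statistic $nT$ takes $O(n^{3/2})$ values in $(1,2)$, and $P(1<nT<2)$ has a positive limit. So it has an atom of mass at least $cn^{-3/2}$ there, and no continuous approximation to its tail has error $o(n^{-3/2})$ on $(1,2)$. The power of $n$ in \eqref{main} is therefore optimal.

The score $S$ is distributed as a sum of independent variables, uniform on $\{1-j,3-j,\dots,j-1\}$ for $j=1,\dots,n$. Their fourth cumulants are $-2(j^4-1)/15$, so $\kappa_{11}\sim-2/(75n)$. With $z=3\sqrt x$ and $\phi$ the standard normal density, \eqref{H} becomes
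\[
H_n(x)=\phi(z)\Big\{\frac{7z}{2(n-1)}+\frac{27}4\kappa_{11}(z^3-3z)\Big\}.
\]
If $x_n^2/n\to\theta$ with $\theta>0$ small, Theorem \ref{thm1} gives
\[
P(nT>x_n)/\Fb(x_n)=1-7.29\,\theta+O(\theta^{3/2})+o(1).
\]
Thus the range $x=o(\sqrt n)$, in which \eqref{ratio} makes the ratio tend to one, cannot be enlarged in general.

\medskip\noindent
\underline{Case 2}: \emph{The largest eigenvalue.} Let $X$ take independent uniform values on $d$ intervals of equal length, so that $\lambda_1=1/(9d)$. Fix $n$ and let $d\to\infty$. By the law of large numbers, $Q\to1/9$ and $nT\to1/9+7/\{18(n-1)\}$ in probability. For $x$ between these limits, $\Fb(x)\to0$ while $P(nT>x)\to1$. So the constants in Theorem \ref{thm1} must depend on $\lambda_1$.

\medskip\noindent
\underline{Case 3}: \emph{Other U-statistics.} The mean of $n$ independent vectors uniform on $\{-1,1\}^d$ is a U-statistic with a bounded kernel and a symmetric law. Its squared norm, multiplied by $n$, lies in $n^{-1}\mathbb Z$. Counting as in Case 1 gives an atom of mass at least $c_d/n$ in $(1,2)$, and at least $c/\sqrt n$ when $d=1$. Hence the analogue of \eqref{main} fails for every $d$, and that of \eqref{kol} fails for $d=1$.

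\section{Conclusion}

We have found the exact rate in the limit theorem for the functional Kendall statistic, together with a second-order expansion that is accurate in relative terms down to tail probabilities $e^{-c\sqrt n}$. Its conditional form approximates the permutation distribution at levels where resampling would be costly, and it covers reconstructed curves.

Some limitations remain. The constants are not explicit, and we have not studied the numerical performance of the correction. When few eigenvalues are large, the second-order expansion is not established for $p$-values near one. The order $n^{-3/2}$ is optimal over the class of laws in Theorem \ref{thm1}, but a smaller remainder may be possible at infinite rank.

\section*{Appendix}

We prove Theorem \ref{thm1} in a wider setting that also covers conditioning. Assumption \ref{as1} holds, and the curves are independent. They need not be identically distributed, and they may be deterministic. The operator $\Sigma_n$ is the covariance of $W$, and $\Sigma$ is any covariance operator with
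\begin{equation}\label{setting}
\tr\Sigma\le1,\qquad\lambda_1\ge\gamma,\qquad\|\Sigma_n-\Sigma\|_1\le2/n,
\end{equation}
where $\|\cdot\|_1$ is the trace norm. The objects $Q,\Fb,H_n$ are defined from $\Sigma$ and $W$ as before. By \eqref{Sn}, this includes the setting of Theorem \ref{thm1}.

For $x\ge0$ put $r=(1+x)^{1/2}$, so that $\rho=r^4/n$. Call $x$ \emph{admissible} if $\Fb(x)\le1-\gamma$, or if $240$ eigenvalues are at least $\gamma$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\gamma$. The condition $\rho\le c$ allows us to assume that $n$ is large. Let $G$ be centered Gaussian with covariance $\Sigma$ and independent of the data, and put
\[
W^{(s)}=\sqrt s\,W+\sqrt{1-s}\,G,\qquad p(A)=\sup_{0\le s\le1}P(W^{(s)}\in A).
\]

We use Theorem 3.5 of \citet{Pin}. If a martingale in a separable Hilbert space starts at zero and has increments bounded in norm by constants $b_i$, its terminal value $M$ satisfies
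\begin{equation}\label{pin}
P(\|M\|\ge y)\le2\exp\Big(-\frac{y^2}{2\sum_i b_i^2}\Big).
\end{equation}
Changing one observation moves $W$ by at most $2/\sqrt n$, which gives the first bound in
\begin{equation}\label{crude}
P(\|W\|^2\ge y)\le2e^{-y/8},\qquad P(Q'\ge y)\le2e^{-y/(4EQ')}.
\end{equation}
The second holds for any weighted chi-square sum $Q'$ with positive weights, because Jensen's inequality gives $E\exp\{Q'/(4EQ')\}\le\sqrt2$.

A \emph{tensor of order $j$} is an element of the completed $j$-fold projective tensor product of $\mathbb H$. Its norm is written $\|\cdot\|_1$; for $j=2$ this is the trace norm. Tensors pair with Fr\'echet derivatives, and $|\langle\zeta,D^j\varphi\rangle|\le\|\zeta\|_1\|D^j\varphi\|$. Let $\mathcal K$ be the fourth cumulant tensor of $W$, and set
\[
\mathcal L_s\varphi=\tfrac12\langle\Sigma_n-\Sigma,D^2\varphi\rangle+\tfrac s{12}\langle\mathcal K,D^4\varphi\rangle .
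\]

\begin{proposition}\label{p1}
We have $\|\mathcal K\|_1\le C/n$. Let $\varphi:\mathbb H\to\mathbb C$ be bounded with bounded derivatives of all orders. Suppose that $\|D^j\varphi\|\le\Lambda^j1_A$ for $1\le j\le10$, where $A$ is closed and $1\le\Lambda\le n^{1/4}$. Let $A^+$ be the closed $6/\sqrt n$-neighborhood of $A$. Then
\begin{align}
\sup_s|E\varphi(W^{(s)})-E\varphi(G)|&\le C(\Lambda^4/n)\,p(A^+),\label{e1}\\
|E\varphi(W)-E\varphi(G)-E\mathcal L_{1/2}\varphi(G)|&\le C(\Lambda^4/n)^2\,p(A^+).\label{e2}
\end{align}
\end{proposition}

\noindent\textbf{Proof}\\
For the moment let $\varphi$ be any smooth function whose derivatives are bounded on bounded sets. Put $M\varphi(w)=\sup_{\|v\|\le6/\sqrt n}\|D^6\varphi(w+v)\|$. Let $\zeta$ be a random tensor of order $j\in\{1,\dots,5\}$ with $\|\zeta\|_1\le1$, depending only on the observations in a set $B$ of at most $j+1$ indices. We claim that
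\begin{equation}\label{ind}
E\langle\zeta,D^j\varphi(W)\rangle=\sum_{l=j}^5\langle\zeta_l,ED^l\varphi(W)\rangle+O\{n^{-(6-j)/2}EM\varphi(W)\},
\end{equation}
for deterministic tensors $\zeta_l$ that do not depend on $\varphi$ and satisfy $\|\zeta_l\|_1\le Cn^{-(l-j)/2}$.

Let $\Delta$ be the sum of the terms of $W$ whose pair of indices meets $B$. There are at most $6(n-1)$ such terms, each of norm at most $c_n$, so $\|\Delta\|\le6/\sqrt n$. By independence, $E\langle\zeta-E\zeta,D^j\varphi(W-\Delta)\rangle=0$. Taylor expansion about $W$ turns this into
\begin{align*}
E\langle\zeta,D^j\varphi(W)\rangle={}&\langle E\zeta,ED^j\varphi(W)\rangle+O\{n^{-(6-j)/2}EM\varphi(W)\}\\
&-\sum_{l=1}^{5-j}\frac{(-1)^l}{l!}E\langle(\zeta-E\zeta)\otimes\Delta^{\otimes l},D^{j+l}\varphi(W)\rangle .
\end{align*}
Multiply out $\Delta^{\otimes l}$. Each resulting tensor has order $j+l$ and depends on at most $j+l+1$ observations, and the bounds on their norms add up to at most $2(6/\sqrt n)^l$. Downward induction on $j$ proves \eqref{ind}.

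Apply \eqref{ind}, at order one, to each term of $W$. Since $\binom n2c_n=\sqrt n/2$,
\begin{equation}\label{stein}
E\langle W,D\varphi(W)\rangle=\sum_{l=1}^5\langle\tau_l,ED^l\varphi(W)\rangle+O\{n^{-2}EM\varphi(W)\},
\end{equation}
where $\|\tau_l\|_1\le Cn^{1-l/2}$ and the $\tau_l$ may be taken symmetric. The remainder vanishes for $\varphi=\langle v,\cdot\rangle^k$ with $k\le5$. These five equations are the triangular system relating the moments of $\langle v,W\rangle$ to its cumulants. By polarization, $(l-1)!\,\tau_l$ is the $l$th cumulant tensor of $W$. In particular $\|\mathcal K\|_1\le C/n$. Reversing the ranks of the $Y_i$ preserves their law and negates $W$, so $\tau_1,\tau_3,\tau_5$ vanish.

Now let $\varphi$ be as in the statement. Apply \eqref{stein} to $w\mapsto\varphi(\sqrt s\,w+\sqrt{1-s}\,G)$, and integrate by parts in $G$. For $0<s<1$ this gives
\[
\frac d{ds}E\varphi(W^{(s)})=E\mathcal L_s\varphi(W^{(s)})+O\{\Lambda^6n^{-2}p(A^+)\}.
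\]
Integration yields \eqref{e1}, using derivatives only up to order six. We may therefore apply \eqref{e1} to a constant multiple of $n\Lambda^{-4}\mathcal L_s\varphi$. It shows that replacing $E\mathcal L_s\varphi(W^{(s)})$ by $E\mathcal L_s\varphi(G)$ costs at most $C(\Lambda^4/n)^2p(A^+)$. As $\int_0^1\mathcal L_s\,ds=\mathcal L_{1/2}$, we obtain \eqref{e2}. \qed

From now on $Q'$ stands for any of $Q,Q_k,Q_{kl}$. Write $Q'=\sum_i\mu_iN_i^2=\|G'\|^2$, where $G'$ is centered Gaussian with covariance $\Sigma'$. Its largest eigenvalue is $\lambda_1$, and $\tr\Sigma'\le5$.

\begin{proposition}\label{p2}
For $x,y\ge0$,
\begin{gather}
P(Q'\ge x-y)\le Ce^{Cy}P(Q'>x),\label{g1}\\
ce^{-Cx}\le\Fb(x)\le P(Q'>x)\le Cr^4\Fb(x).\label{g2}
\end{gather}
There is $\eta\in(0,1/4]$, depending only on $\gamma$, such that for admissible $x$ and all $u>0$,
\begin{equation}\label{g3}
P\big(Q'\ge x-4\eta,\ \|\Sigma'^{1/2}G'\|\le ur\big)\le Cu^{240}P(Q'>x).
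\end{equation}
\end{proposition}

\noindent\textbf{Proof}\\
For $k\in\{1,5\}$ and all real $z$, the probability $P(\lambda_1\chi_k^2>z)$ lies between constant multiples of $(1+z_+)^{k/2-1}e^{-z_+/(2\lambda_1)}$. Also, $Q'$ lies stochastically between $Q$ and $Q+\lambda_1\chi^2_4$. Conditioning on the remaining terms of the sums gives \eqref{g1} and \eqref{g2}.

By \eqref{g1}, it suffices to prove \eqref{g3} for small $u$. Choose $\eta\le1/4$ with $P(\gamma N_1^2\le8\eta)<\gamma/2$, and put $\varepsilon=\gamma\eta^2/4$.

Suppose first that $\Fb(x)\le1-\gamma$. Let $B_0$ be the part of $Q$ with weights below $\varepsilon$. Its variance is at most $2\varepsilon$, and $Q\ge\gamma N_1^2+B_0$. Chebyshev's inequality gives $P(Q\le EB_0+7\eta)<\gamma$, so $x>EB_0+7\eta$. For $u\le\varepsilon$, let $B$ be the part of $Q'$ with weights below $u$. Then $EB\le EB_0+4\varepsilon\le x-6\eta$, and also $EB\le5$. On the event in \eqref{g3} we have $Q'-B\le u^{-1}\sum_i\mu_i^2N_i^2\le ur^2$. For small $u$ it follows that
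\[
B-EB\ge\max(2\eta,x-6)-ur^2\ge cr^2 .
\]
If $0\le\theta\le1/(4u)$, then $\log Ee^{\theta(B-EB)}\le2\theta^2\sum_{\mu_i<u}\mu_i^2\le10\theta^2u$. Taking $\theta=u^{-1/2}$ bounds the probability by $\exp(10-cr^2u^{-1/2})$. Together with \eqref{g2}, this proves \eqref{g3} for small $u$.

If instead $\Fb(x)>1-\gamma\ge1/2$, then $x\le2$ by Markov's inequality, and $240$ eigenvalues are at least $\gamma$. The probability in \eqref{g3} is then at most $P(\gamma^2\chi^2_{240}\le3u^2)\le Cu^{240}$. \qed

\begin{proposition}\label{p3}
Let $x$ be admissible and $\rho\le c$. For $y\ge0$ and $u>0$,
\begin{gather}
p(\{w:\|w\|^2\ge x-y\})\le Ce^{Cy}\Fb(x),\label{w1}\\
P\big(\|W\|^2\ge x-3\eta,\ \|\Sigma^{1/2}W\|\le ur\big)\le C(u^{240}+\rho^2)\Fb(x).\label{w2}
\end{gather}
\end{proposition}

\noindent\textbf{Proof}\\
For $v\in\mathbb R$ and $v'\in[0,\infty]$, let $A(v,v')=\{w:\|w\|\ge v,\ \|\Sigma^{1/2}w\|\le v'\}$. Let $n^{-1/4}\le\delta\le1$. There is a smooth $\varphi$ with
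\[
1_{A(v,v')}\le\varphi\le1_{A(v-\delta/2,v'+\delta/2)},\qquad\|D^j\varphi\|\le C_j\delta^{-j}.
\]
Indeed, multiply smooth step functions of $\|w\|$ and of $\|\Sigma^{1/2}w\|$, with transitions on $[v-\delta/4,v]$ and $[v'+\delta/4,v'+\delta/2]$. Omit the first factor if $v\le\delta/2$, and the second if $v'=\infty$. The norms are then differentiated only where they are at least $\delta/4$. Since $6/\sqrt n\le\delta/2$ for large $n$, \eqref{e1} gives
\begin{equation}\label{rec}
p(A(v,v'))\le P\{G\in A(v-\delta,v'+\delta)\}+\frac{C}{n\delta^4}\,p(A(v-\delta,v'+\delta)).
\end{equation}

Take $v=(x-y)_+^{1/2}$, $v'=\infty$ and $\delta=1/r$. Then $(v-j\delta)_+^2\ge x-y-2j$. Iterating \eqref{rec} and using \eqref{g1} bounds the left side of \eqref{w1} by
\[
C\Fb(x)\sum_{j\ge1}(C\rho)^{j-1}e^{C(y+2j)}.
\]
This proves \eqref{w1} when $\rho$ is small.

Next take $v=(x-3\eta)_+^{1/2}$, $v'=ur$ and $\delta=\rho^{1/8}/r$, so that $1/(n\delta^4)=\rho^{1/2}$. For small $\rho$ we have $(v-4\delta)_+^2\ge x-4\eta$. Also $v'+4\delta\le(u+4\rho^{1/8})r$. Four iterations of \eqref{rec}, followed by \eqref{g3} and \eqref{w1}, give the bound $C\{(u+4\rho^{1/8})^{240}+\rho^2\}\Fb(x)$. This implies \eqref{w2}. \qed

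We now introduce the block decomposition. Fix an integer $3\le b\le n$, and put $h=b/n$ and $m=\lfloor n/b\rfloor$. For $j\le m$, block $j$ consists of the subjects whose $Y$-ranks lie in $((j-1)b,jb]$. Let $\cG$ be generated by the curves, the membership of each block, and the ranks of the subjects outside the blocks. Let $\xi_j$ be the sum of the terms of $W$ with both subjects in block $j$. Then
\[
W=W_0+\xi,\qquad\xi=\xi_1+\dots+\xi_m,
\]
where $W_0$ is $\cG$-measurable.

\begin{proposition}\label{p4}
Given $\cG$, the $\xi_j$ are independent and symmetric. For every nonempty set $J$ of blocks,
\begin{equation}\label{b1}
P\Big(\Big\|\sum_{j\in J}\xi_j\Big\|\ge y\ \Big|\ \cG\Big)\le2\exp\Big(-\frac{cy^2}{|J|h^3}\Big)\le2e^{-cy^2/h^2}.
\end{equation}
If $u^2\ge8/n$, then with probability at least $1-2e^{-cnu^4}$,
\begin{equation}\label{b2}
\Cov(\xi\mid\cG)\succeq\frac{h^2}9\Big(\Sigma-\frac{u^2}2\,{\rm Id}\Big).
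\end{equation}
\end{proposition}

\noindent\textbf{Proof}\\
Given $\cG$, the orders within the blocks are independent and uniform, and reversing the order in block $j$ negates $\xi_j$. Generate these orders by independent uniform variables, one for each subject. The sum in \eqref{b1} depends on $|J|b$ of them, and changing one moves it by at most $2bc_n\le4bn^{-3/2}$. So \eqref{b1} follows from \eqref{pin} and $|J|\le1/h$.

The operator $\Cov(\xi\mid\cG)$ is given by \eqref{hatS}, with the sums restricted to pairs and triples lying in one block. Let $p_2\ge p_3$ be the probabilities that a given pair and a given triple lie in one block. Then
\[
E\Cov(\xi\mid\cG)=p_3\Sigma_n+(p_2-p_3)c_n^2\sum_{i<j}E(a_{ij}\otimes a_{ij})\succeq p_3\Sigma_n ,
\]
and $mb\ge n/2$ gives
\[
p_3=\frac{mb(b-1)(b-2)}{n(n-1)(n-2)}\ge\frac{h^2}9 .
\]
Moreover, $\Sigma_n\succeq\Sigma-(u^2/4){\rm Id}$ by \eqref{setting}.

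Changing one curve, or exchanging the ranks of two subjects, affects $O(b^2)$ terms. It therefore moves $h^{-2}\Cov(\xi\mid\cG)$ by at most $C/n$ in Hilbert--Schmidt norm. Reveal first the curves and then the ranks, one at a time. Conditional laws corresponding to two values of the next rank are coupled by a transposition, so the Doob martingale has $2n$ increments of norm at most $C/n$. By \eqref{pin}, $h^{-2}\Cov(\xi\mid\cG)$ is within $u^2/36$ of its mean with the stated probability. This gives \eqref{b2}. \qed

The next result takes the place of Cram\'er's condition.

\begin{proposition}\label{p5}
Let $x$ be admissible and let $\chi(y)=\chi_0(y-x)$, where $\chi_0$ is smooth and supported in $[-\eta,\eta]$. Constants $C$ may also depend on $\chi_0$. If $\rho\le c$ and $|\omega|\le\rho^{-3/2}/12$, then
\begin{equation}\label{f1}
\big|E\,e^{i\omega\|W\|^2}\chi(\|W\|^2)\big|\le C\{(1+|\omega|)^{-24}+\rho^2\}\Fb(x).
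\end{equation}
For all real $\omega$, with no restriction on $\rho$,
\begin{equation}\label{f2}
\big|E\,e^{i\omega Q'}\chi(Q')\big|\le C(1+|\omega|)^{-24}P(Q'>x).
\end{equation}
\end{proposition}

\noindent\textbf{Proof}\\
Consider \eqref{f1}. By \eqref{w1} and conjugation, we may assume that $\omega$ exceeds a large constant. Use the block decomposition with
\[
b=\max\{3,\lfloor n/(r\omega^{3/4})\rfloor\},\qquad u=\omega^{-1/10}.
\]
Since $r/n\le\rho\le\omega^{-2/3}$,
\begin{equation}\label{scale}
\tfrac12\omega^{-3/4}\le rh\le3\omega^{-2/3}.
\end{equation}
Conditional symmetry gives $P(\|W\|\ge\|W_0\|\mid\cG)\ge1/2$. Hence, by \eqref{w1},
\begin{equation}\label{w0}
P(\|W_0\|^2\ge x-y)\le Ce^{Cy}\Fb(x),\qquad y\ge0 .
\end{equation}
Let $\mathcal E_0$ be the event $|\|W_0\|^2-x|\le2\eta$; on it, $\|W_0\|\le r$. Let $\mathcal E_1$ be the part of $\mathcal E_0$ on which $\|\Sigma^{1/2}W_0\|>ur$ and \eqref{b2} holds. Both events belong to $\cG$. We split the expectation into three parts.

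\emph{Outside $\mathcal E_0$.} Suppose $\chi(\|W\|^2)\ne0$. If $\|W_0\|^2>x+2\eta$, then $\|\xi\|\ge\eta/(2r)$. If $x-(j+2)\eta\le\|W_0\|^2<x-(j+1)\eta$ with $j\ge1$, then $\|\xi\|\ge j\eta/(2r)$. By \eqref{b1}, \eqref{scale} and \eqref{w0}, this part is at most
\[
C\Fb(x)\sum_{j\ge1}\exp(Cj-cj^2\omega^{4/3})\le C\omega^{-24}\Fb(x).
\]

\emph{On $\mathcal E_0\setminus\mathcal E_1$.} We have $u^2\ge n^{-3/10}\ge8/n$ and $nu^4\ge n\rho^{3/5}\ge n^{2/5}r^2$. By Proposition \ref{p4} and \eqref{g2}, the inequality \eqref{b2} fails with probability at most $C\rho^2\Fb(x)$. Next, suppose that $\mathcal E_0$ occurs and $\|\Sigma^{1/2}W_0\|\le ur$. With conditional probability at least $1/2$ we have $\|\xi\|\le Ch$. In that case \eqref{scale} gives $\|W\|^2\ge x-3\eta$ and $\|\Sigma^{1/2}W\|\le2ur$. Using \eqref{w2}, we conclude that
\[
P(\mathcal E_0\setminus\mathcal E_1)\le C(\omega^{-24}+\rho^2)\Fb(x).
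\]

\emph{On $\mathcal E_1$.} By \eqref{w0}, $P(\mathcal E_1)\le C\Fb(x)$. So it suffices to bound the conditional expectation by $C\omega^{-24}$ on this event. Write $E_\cG$ for expectation given $\cG$, and put
\[
\theta_j=2\omega\langle W_0,\xi_j\rangle,\qquad d_j=1-E_\cG\cos\theta_j,\qquad\sigma^2=\sum_jE_\cG\theta_j^2 .
\]
By \eqref{b2} and \eqref{scale},
\[
\sigma^2\ge\tfrac29(\omega rh)^2\omega^{-1/5}\ge c\,\omega^{3/10}.
\]
If $b=3$, then $|\theta_j|\le6\omega rc_n\le1$. Otherwise $rh\le\omega^{-3/4}$, and \eqref{b1} gives
\[
E_\cG\theta_j^2\le C\omega^2r^2h^3\le C\omega^{-1/4},\qquad
\sum_jE_\cG\theta_j^4\le C\omega^4r^4h^5\le C(\omega rh)^2\omega^{-1/4}.
\]
In both cases $0\le d_j\le1$ and $\sum_jE_\cG\theta_j^4\le\sigma^2$, since $\omega$ is large. The inequality $1-\cos\theta\ge\theta^2/2-\theta^4/24$ now gives $\sum_jd_j\ge\sigma^2/4$.

For any fixed integer $q$ and large $\omega$, we can therefore divide the blocks, in a $\cG$-measurable way, into $q$ groups each having $\sum d_j\ge\sigma^2/(4q)-1$. To do so, fill the groups in turn until this threshold is reached, and give the remaining blocks to the last group. By symmetry and independence, each group $J$ satisfies
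\begin{equation}\label{group}
\Big|E_\cG\exp\Big(i\sum_{j\in J}\theta_j\Big)\Big|=\prod_{j\in J}(1-d_j)\le\exp\{1-\sigma^2/(4q)\}.
\end{equation}

We have $\omega\|W\|^2=\omega\|W_0\|^2+\sum_j\theta_j+\omega\|\xi\|^2$. In every conditional $L^k$ norm with $k$ fixed, \eqref{b1} and \eqref{scale} give
\[
\|W\|^2-\|W_0\|^2=O(\omega^{-2/3}),\qquad\omega\|\xi\|^2=O(\omega^{-1/3}).
\]
Expand $\chi$ about $\|W_0\|^2$ to order $36$, and the exponential about zero to order $72$. This gives
\[
E_\cG\big|\chi(\|W\|^2)e^{i\omega\|\xi\|^2}-\mathcal P(\xi/h)\big|\le C\omega^{-24},
\]
where $\mathcal P$ is a polynomial of degree less than an absolute constant $q$. Its homogeneous parts come from $\cG$-measurable multilinear forms of norm at most $C$, because $h\|W_0\|$ and $\omega h^2$ are bounded.

Write $\xi$ as the sum of its $q$ group sums, and multiply out $\mathcal P(\xi/h)$. There is a bounded number of terms, each with conditional absolute mean at most $C$ by \eqref{b1}. Each term omits at least one group. After multiplication by $\exp(i\sum_j\theta_j)$, the factor \eqref{group} for that group splits off from the conditional expectation. Hence
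\[
\Big|E_\cG\,\mathcal P(\xi/h)\exp\Big(i\sum_j\theta_j\Big)\Big|\le C\exp(-c\,\omega^{3/10}),
\]
which completes the proof of \eqref{f1}.

For \eqref{f2}, take $m=\lceil r\omega^{3/4}\rceil$ and $h=1/m$. With independent copies $G'_0,\dots,G'_m$ of $G'$, set $W_0=(1-h^2)^{1/2}G'_0$ and $\xi_j=h^{3/2}G'_j$, and let $\cG$ be generated by $G'_0$. Then $W_0+\xi$ has the law of $G'$. The bound \eqref{b1} holds by \eqref{crude}, and \eqref{b2} always holds with $\Sigma'$ in place of $\Sigma$. Also \eqref{scale} holds, with $rh\le\omega^{-3/4}$. The same three estimates now apply, with $P(Q'>x)$ in place of $\Fb(x)$ and with \eqref{g1}, \eqref{g3} in place of \eqref{w1}, \eqref{w2}. No term $\rho^2$ and no upper bound on $\omega$ arise. \qed

\noindent\textbf{Proof of Theorem \ref{thm1}}:

We work under \eqref{setting}, with $x$ admissible. The Cauchy--Schwarz inequality, applied to elementary tensors, gives
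\begin{equation}\label{coef}
\sum_k|\beta_k|+\sum_{k,l}|\kappa_{kl}|\le\|\Sigma_n-\Sigma\|_1+\|\mathcal K\|_1\le C/n .
\end{equation}
Apply \eqref{f2} with $\chi=1$ on $I_x=(x-\eta/2,x+\eta/2)$. By Fourier inversion, the density of $Q'$ and its first two derivatives are continuous and bounded by $CP(Q'>x)$ on $I_x$. By \eqref{g2} and \eqref{coef}, the series for $H_n$ and $H_n'$ converge absolutely and uniformly there, and
\begin{equation}\label{dens}
f\le C\Fb(x),\qquad|H_n|+|H_n'|\le C\rho\Fb(x)\qquad\text{on }I_x .
\end{equation}
This step does not require $\rho$ to be small. From now on let $\rho\le c$.

For smooth $g$ with compactly supported derivative, put
\[
\mathcal A(g)=Eg(Q)+\sum_k\beta_kEg'(Q_k)+\frac12\sum_{k,l}\kappa_{kl}Eg''(Q_{kl}).
\]
We claim that $\mathcal A(g)=E\varphi(G)+E\mathcal L_{1/2}\varphi(G)$ for $\varphi=g(\|\cdot\|^2)$. On $[0,\infty)$, $g$ is a constant plus a smooth function of compact support. By Fourier inversion it suffices to check the identity for $g(y)=e^{zy}$ with $z$ imaginary. In that case
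\[
E\varphi(G+w)=Ee^{zQ}\exp\Big(z\sum_k\frac{\langle w,e_k\rangle^2}{1-2z\lambda_k}\Big).
\]
Differentiating at $w=0$ gives
\[
E\mathcal L_{1/2}\varphi(G)=Ee^{zQ}\Big\{\sum_k\frac{z\beta_k}{1-2z\lambda_k}+\frac12\sum_{k,l}\frac{z^2\kappa_{kl}}{(1-2z\lambda_k)(1-2z\lambda_l)}\Big\}.
\]
The claim follows because $Ee^{z\lambda_kE_1}=(1-2z\lambda_k)^{-1}$.

Suppose now that $g'$ is supported in $I_x$ and that $|g^{(j)}|\le CL^j$ for $1\le j\le10$, where $1\le L\le\rho^{-1/4}$. Then $\|D^j\varphi\|\le C(rL)^j1_A$ with $A=\{w:|\|w\|^2-x|\le\eta\}$, and $A^+\subset\{w:\|w\|^2\ge x-13\}$. By \eqref{e2} and \eqref{w1},
\begin{equation}\label{smooth}
|Eg(nT)-\mathcal A(g)|\le C\rho^2L^8\Fb(x).
\end{equation}

Fix a cutoff $\chi=\chi_0(\cdot-x)$ with values in $[0,1]$, supported in $I_x$ and equal to one near $x$, where $\chi_0$ depends only on $\gamma$. Define
\[
\mu(dy)=\chi(y)P(nT\in dy),\qquad\nu(dy)=\chi(y)\{f(y)-H_n'(y)\}\,dy .
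\]
Let $g_0=(1-\chi)1_{(x,\infty)}$, which is smooth, and let $J=(x,x+\eta]$. Integration by parts gives the second of the identities
\[
P(nT>x)=Eg_0(nT)+\mu(J),\qquad\Fb(x)+H_n(x)=\mathcal A(g_0)+\nu(J).
\]
By \eqref{smooth}, the terms involving $g_0$ differ by at most $C\rho^2\Fb(x)$. It remains to compare $\mu(J)$ and $\nu(J)$.

Put $\Omega=\rho^{-3/2}/12$. Selberg's construction \citep{Vaa} gives continuous integrable functions $S_-\le1_J\le S_+$ whose Fourier transforms vanish outside $[-\Omega,\Omega]$ and which satisfy $\int|S_\pm-1_J|=2\pi/\Omega$. Their transforms are thus bounded by $C/(1+|\omega|)$. Since $\mu$ is positive and the density of $\nu$ is bounded by $C\Fb(x)$,
\begin{equation}\label{selb}
|\mu(J)-\nu(J)|\le\frac{C\Fb(x)}\Omega+C\int_{-\Omega}^\Omega\frac{|\widehat\mu(\omega)-\widehat\nu(\omega)|}{1+|\omega|}\,d\omega .
\end{equation}
Here $\widehat\mu(\omega)=Eg_\omega(nT)$ and $\widehat\nu(\omega)=\mathcal A(g_\omega)$, with $g_\omega(y)=e^{i\omega y}\chi(y)$.

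For $|\omega|\le\rho^{-1/16}$, use \eqref{smooth} with $L=1+|\omega|$. This part of the integral is at most $C\rho^2\rho^{-8/16}\Fb(x)=C\rho^{3/2}\Fb(x)$.

For $\rho^{-1/16}<|\omega|\le\Omega$, apply \eqref{f1} to $\chi$, and \eqref{f2} to $\chi,\chi',\chi''$. With \eqref{g2} and \eqref{coef}, this gives
\[
|\widehat\mu(\omega)|+|\widehat\nu(\omega)|\le C\big(|\omega|^{-24}+\rho|\omega|^{-22}+\rho^2\big)\Fb(x).
\]
This part of the integral is at most $C\{\rho^{3/2}+\rho^2\log(1/\rho)\}\Fb(x)$. So the right side of \eqref{selb} is at most $C\rho^{3/2}\Fb(x)$, which proves \eqref{main}. \qed

\noindent\textbf{Proof of Theorem \ref{thm2}}:

Constants may now depend on the law of $X$. If $\Sigma$ has infinite rank, every $x\ge0$ is admissible for a suitable $\gamma$, and \eqref{ratio} follows from Theorem \ref{thm1}. The last assertion of the theorem follows from \eqref{main} when $\rho\le c$, and from \eqref{crude} and \eqref{dens} when $\rho>c$.

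Suppose that $\Sigma$ has finite rank $d\ge1$. Since $EQ\le1/3$, every $x\ge1$ is admissible for $\gamma=\lambda_1$. To prove \eqref{ratio}, it remains to show that
\begin{equation}\label{small}
|P(\|W\|^2\le x)-P(Q\le x)|\le C/n,\qquad0\le x\le1 .
\end{equation}

Let $\Pi$ project onto the range of $\Sigma$, which we identify with $\mathbb R^d$, and put $R=\sqrt n({\rm Id}-\Pi)W$. As $\psi_i$ lies in this range, $({\rm Id}-\Pi)a_{ij}$ has mean zero given either curve. Consider a partial sum of $R$ over a set of pairs determined by the $Y_i$, and expand the eighth power of its norm. A term has mean zero if some index occurs only once. The remaining $O(n^8)$ terms each have size $O(n^{-8})$. So all such partial sums have eighth moments bounded by $C$.

We claim that
\begin{equation}\label{lin}
|Ee^{i\langle v,W\rangle}|+\big|E\|R\|^4e^{i\langle v,W\rangle}\big|\le Ce^{-c\|v\|^{1/2}},\qquad v\in\mathbb R^d,\ \|v\|\le n .
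\end{equation}
We may assume that $\|v\|$ is large. Use blocks of length $b=\lfloor n\|v\|^{-3/4}\rfloor$, so that $\|v\|^2h^3\le\|v\|^{-1/4}$, and put $d_j=1-E_\cG\cos\langle v,\xi_j\rangle$. By \eqref{Sn}, $\Cov(\xi_j)=(c_n/c_b)^2\Sigma_b\succeq ch^3\Sigma$. Together with the moment bounds from \eqref{b1}, this gives $0\le d_j\le1$ and $Ed_j\ge c\|v\|^2h^3$. The $d_j$ are independent, because they are functions of disjoint sets of identically distributed independent curves. Divide the blocks into five fixed groups of nearly equal size. For each group $J$,
\[
E\prod_{j\in J}(1-d_j)^2\le\prod_{j\in J}(1-Ed_j)\le e^{-c\|v\|^2h^2}\le e^{-c\|v\|^{1/2}}.
\]
Split $R$ into the contribution of $W_0$ and those of the five groups, and multiply out $\|R\|^4$. Every term omits a group $J$, so conditioning on $\cG$ produces the factor $\prod_{j\in J}(1-d_j)$. The Cauchy--Schwarz inequality and the eighth moment bound now control the second term of \eqref{lin}. The first term is treated in the same way, with any group.

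Let $\zeta\in\mathbb R^d$ be independent of the data, with a Schwartz density whose Fourier transform is supported in the unit ball. Put
\[
V=\Pi W+\zeta/n,\qquad\Theta=\{(1+\|R\|^4)(1+\|\zeta\|^4)\}^{1/2}.
\]
For $\|v\|\le\log^3n$, \eqref{e2} gives
\[
|Ee^{i\langle v,W\rangle}-Ee^{i\langle v,G\rangle}|\le Cn^{-1}(1+\|v\|)^4e^{-c\|v\|^2}+Cn^{-2}(1+\|v\|)^8 .
\]
Use \eqref{lin} for larger $v$, and note that $|Ee^{i\langle v,\zeta\rangle/n}-1|\le C\|v\|/n$. Fourier inversion shows that the densities of $V$ and $G$ differ by at most $C/n$. Thus \eqref{small} holds with $V$ in place of $W$.

The measure $E(\Theta^2;V\in\cdot)$ has bounded total mass. Its Fourier transform vanishes for $\|v\|>n$ and is bounded by $Ce^{-c\|v\|^{1/2}}$, so its density is at most $C$. Let $x\le1$. If exactly one of $\|W\|^2$ and $\|V\|^2$ is at most $x$, then $|\|V\|^2-x|\le C\Theta/n$, because $\|W\|^2=\|\Pi W\|^2+\|R\|^2/n$. When $d\ge2$, the shell $\{w:|\|w\|^2-x|\le s\}$ has volume at most $Cs$ for $s\le1$. Our measure therefore gives it mass at most $Cs$ for every $s>0$. Splitting according to $2^j\le\Theta<2^{j+1}$ yields
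\[
P\big(|\|V\|^2-x|\le C\Theta/n\big)\le\sum_{j\ge0}4^{-j}\,C2^j/n\le C/n .
\]
This proves \eqref{small} for $d\ge2$.

When $d=1$ we have $R=0$. To see this, note that for each $t$ the function $y\mapsto E\sgn\{y-X(t)\}$ is nondecreasing, and takes the same value at $y<y'$ only if $P\{y\le X(t)\le y'\}=0$. Hence $a_{ij}=\sgn(\psi_i-\psi_j)$ almost surely in $\mathbb H$. The $\psi_i$ are multiples of $e_1$, so all $a_{ij}$, and therefore all $\psi_i$, are multiples of $\sgn e_1$. This function must span the range of $\Sigma$, so $R=0$. The two events above can now differ only if $|\|V\|-\sqrt x|\le\Theta/n$. The set $\{w\in\mathbb R:||w|-\sqrt x|\le s\}$ has length at most $4s$, and the same summation proves \eqref{small}.

We have proved \eqref{ratio} at every rank. With \eqref{crude}, it gives the upper bound in \eqref{kol}. For the lower bound, \eqref{Sn} gives
\[
\int_0^\infty\{P(nT>x)-\Fb(x)\}\,dx=\tr(\Sigma_n-\Sigma)\ge\frac{\lambda_1}{2n}.
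\]
By \eqref{ratio} and \eqref{crude}, there is a constant $M$ such that the part of this integral over $x>M$ is at most $\lambda_1/(4n)$ for large $n$. So the supremum in \eqref{kol} is at least $\lambda_1/(4Mn)$. \qed

\noindent\textbf{Proof of Theorems \ref{thm3} and \ref{thm4}}:

We may assume $\gamma\le1/2$. Condition on $\mathcal D$, and suppose $\widehat\lambda_1\ge\gamma$. The curves are then deterministic, and $\tr\widehat\Sigma\le1/2$ by \eqref{hatS}. So \eqref{setting} holds with $\Sigma=\Sigma_n=\widehat\Sigma$. Every $z\in[z_{2\alpha},z_{\alpha/2}]$ is admissible, and $1+z\le C\log(1/\alpha)$ by \eqref{crude}. Put $\rho_\alpha=\log^2(1/\alpha)/n$, which is small in the stated range of $\alpha$. On this interval, the proof of Theorem \ref{thm1} shows that $\widehat H$ is continuous and that
\[
|\widehat H(z)|\le C\rho_\alpha\alpha,\qquad
|P(nT>z\mid\mathcal D)-\widehat F(z)-\widehat H(z)|\le C\rho_\alpha^{3/2}\alpha .
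\]
By the first bound, $\widehat F+\widehat H$ is above $\alpha$ at $z_{2\alpha}$ and below $\alpha$ at $z_{\alpha/2}$. Hence the equation defining $z_\alpha^*$ has a solution. Evaluating the bounds at $z_\alpha$ and $z^*_\alpha$ proves Theorem \ref{thm4}.

For Theorem \ref{thm3}, let $\mathcal D$ consist of the curves themselves, and use the conditional bounds with $\gamma/2$. Changing one curve moves $\widehat\Sigma$ by at most $C/n$ in Hilbert--Schmidt norm, and $E\widehat\Sigma\succeq\Sigma$ by \eqref{Sn}. So \eqref{pin} gives $P(\widehat\lambda_1<\gamma/2)\le2e^{-cn}\le C\alpha n^{-3/2}$. Taking expectations proves \eqref{size}. \qed

\end{document}
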